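# How Many Issues Does It Take? The Dimension at Which Control of Plurality, Condorcet, and Approval Elections Becomes Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classification of electoral control by Hemaspaandra, Hemaspaandra, and Rothe, 21 problems about plurality, Condorcet, and approval voting are NP-complete. For each of them we determine the dimension at which hardness begins when preferences are Euclidean. We use their unique-winner model. Coordinates are part of the input, and each approval voter has an individual radius. All 21 problems are in P on the line, and sixteen are NP-complete in the plane. The other five, all concerning destructive control of plurality, are in P in the plane and NP-complete in three dimensions. In particular, every constructive resistance survives in the plane, while most destructive resistances do not. For destructive partition of candidates in planar plurality elections, the tie-handling rule decides between P and NP-completeness.

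## 1 Introduction

The chair of an election may try to determine its outcome by adding, deleting, or partitioning candidates or voters. Bartholdi, Tovey, and Trick [BTT92] proposed computational hardness as a defense against a chair who wants a given candidate to win (constructive control). Hemaspaandra, Hemaspaandra, and Rothe [HHR07] added the goal of preventing a victory (destructive control). They completed the classification for plurality, Condorcet, and approval voting, and 21 entries of their table are resistances, that is, NP-completeness results.

Those reductions may use arbitrary ballots. In the spatial model of voting, ballots are constrained: voters and candidates are points, each coordinate represents an issue, and voters prefer nearer candidates. A resistance protects such an electorate only if it holds with few issues.

Several resistances are known to fail with one issue. Faliszewski et al. [FHHR11] gave polynomial-time algorithms, for single-peaked electorates, for adding and deleting candidates under plurality and for adding and deleting voters under approval. Brandt et al. [BBHH15] treated voter control of Condorcet-type elections in that setting. The work closest to ours is by Godziszewski and Sznajd [GS]. They prove NP-hardness in the plane for constructive control of plurality by adding candidates, and for constructive control of approval by deleting voters, the latter even with a common radius.

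We settle all 21 problems in every dimension. Table 1 gives the results.

| Control by | Plurality, constructive | Plurality, destructive | Condorcet, constructive | Approval, constructive |
|---|---|---|---|---|
| Adding candidates | 2 | **3** | – | – |
| Deleting candidates | **2** | **3** | – | – |
| Partition of candidates, TE | **2** | **3** | – | – |
| Partition of candidates, TP | **2** | **2** | – | – |
| Run-off partition of candidates, TE | **2** | **3** | – | – |
| Run-off partition of candidates, TP | **2** | **2** | – | – |
| Adding voters | – | – | **2** | **2** |
| Deleting voters | – | – | **2** | 2 |
| Partition of voters | TE: –, TP: **2** | TE: –, TP: **3** | **2** | TE: **2**, TP: **2** |

*Table 1. An entry $t$ means that the problem is in P below dimension $t$ and NP-complete from dimension $t$ on, in the model of Section 2. The two nonboldface entries correspond to the problems treated in [GS]. Dashes, and all destructive Condorcet and approval problems, are in P for arbitrary ballots [BTT92, HHR07]. TE = ties eliminate, TP = ties promote.*

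Thus every hardness result in the table of [HHR07] holds on a much smaller domain, and no dimension in Table 1 can be lowered unless P = NP.

Two arguments carry most of the weight. The first is an algorithm that finds all possible pairs of scores of two planar plurality candidates as the other candidates enter and leave. The second is a reduction in which removing a candidate overloads its neighbors with votes, so that they must be removed too. Such a cascade is monotone, and monotone signals cannot in general cross in the plane [McC81]. We get around this by giving each variable many alternating copies and using up copies at each crossing.

## 2 Preliminaries

An election $(C,V)$ has a set $C$ of candidates and a list $V$ of voters, given one at a time. In *plurality* voting, the winners are the candidates ranked first most often. In *approval* voting, they are the candidates approved most often. The *Condorcet* winner, if there is one, is the candidate preferred to each other candidate by a strict majority. For $K\subseteq C$, the election $(K,V)$ uses the ballots restricted to $K$, and $\mathit{score}_K(a)$ is the plurality score of $a$ in it. We write "$a$ wins $K$" if $a$ is among its winners.

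In a *$d$-dimensional election*, all candidates and voters, including those available for addition, are given as points of $\mathbb Q^d$, and the candidates are distinct points. For plurality and Condorcet voting, each voter ranks the candidates by increasing Euclidean distance, and no voter is equidistant from two candidates. For approval voting, each voter has a radius and approves the candidates within it. A *group* is a set of voters at one point, and a *pile* is a group placed at a candidate.

## 3 Results

We use the problems of [HHR07]. Each instance has a distinguished candidate. In constructive control we call it $p$, and the chair wants it to be the unique winner. In destructive control we call it $c$, and the chair wants it not to be the unique winner. In model TP a subelection promotes all its winners. In model TE it promotes a winner only if that winner is unique.

**Definition 3.1.** A control problem has *threshold* $t$ if its restriction to $d$-dimensional elections is in P for $1\le d<t$ and is NP-complete for every $d\ge t$.

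Below, "vulnerability" and "resistance" refer just to membership in P and to NP-completeness.

### Control by Adding or Deleting Candidates

When adding candidates, the chair may join any subset of a given pool to the qualified candidates. When deleting candidates, the chair may remove up to a given number of them, but not the distinguished one.

**Theorem 3.2.** *For plurality, constructive control by adding candidates and by deleting candidates have threshold 2. The two destructive problems have threshold 3.*

### Control by Partition and Run-Off Partition of Candidates

The chair splits $C$ into $C_1$ and $C_2$. In *partition*, the finalists are $C_2$ and the candidates promoted from $(C_1,V)$. In *run-off partition*, they are the candidates promoted from $(C_1,V)$ or $(C_2,V)$. All of $V$ votes in the final.

**Theorem 3.3.** *For plurality, constructive control by partition and by run-off partition of candidates have threshold 2 in both models. The destructive problems have threshold 3 in model TE and threshold 2 in model TP.*

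With arbitrary ballots all eight problems are NP-complete, so this dependence on the tie-handling rule is not visible there.

### Control by Adding or Deleting Voters

The chair may register up to a given number of voters from a pool, or remove up to a given number of voters.

**Theorem 3.4.** *For Condorcet and approval voting, constructive control by adding voters and by deleting voters have threshold 2.*

### Control by Partition of Voters

The chair splits $V$ into $V_1$ and $V_2$. The finalists are those promoted from $(C,V_1)$ or $(C,V_2)$, and all of $V$ votes in the final.

**Theorem 3.5.** *Constructive control by partition of voters has threshold 2 for Condorcet voting, for approval voting in both models, and for plurality in model TP. Destructive control of plurality by partition of voters in model TP has threshold 3.*

## 4 Proofs

All the problems are in NP, and hardness in one dimension implies hardness in all higher ones. So the results of Section 3 follow from these theorems.

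| Statement | Theorems |
|---|---|
| All 21 problems are in P on the line | 4.2, 4.3 |
| Five are in P in the plane | 4.5 |
| Those five are NP-hard in dimension 3 | 4.6 |
| The other sixteen are NP-hard in the plane | 4.11, 4.12, 4.15, 4.17, 4.18 |

### 4.1 Proving Vulnerability

A *scan* is a nondeterministic pass through a list that stores only a constant number of polynomially bounded integers and has polynomial-time steps. It has polynomially many states, so graph search finds an accepting run, if there is one, in polynomial time.

**Lemma 4.1.** *For plurality and partition of voters in model TP, one can compute in polynomial time a list of pairs $(M,A)$ such that $K$ is a possible set of finalists if and only if $M\subseteq K\subseteq A$ for some listed pair.*

**Proof.** Try all top scores $s_1,s_2$ and all choices of one winner $q_1,q_2$ for each subelection. The chair can split each candidate's first-place votes independently. Call a split $(n_1,n_2)$ for candidate $a$ *admissible* if $n_i\le s_i$ for $i=1,2$, with equality when $a=q_i$. Under an admissible split, $a$ is a finalist exactly when $n_1=s_1$ or $n_2=s_2$.

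Discard the choice if some candidate has no admissible split. Otherwise let $M$ and $A$ consist of the candidates that are finalists under every admissible split and under some admissible split, respectively. ∎

#### 4.1.1 The Line

**Theorem 4.2.** *The fourteen plurality problems of Table 1 are in P on the line.*

**Proof.** As in [FHHR11], we use that $\mathit{score}_K(a)$ depends only on $a$ and its neighbors in $K$. A candidate-control action involves at most three elections. For each, guess the top score and the number of winners.

Scan the candidates from left to right. Guess what the chair does with each candidate and which elections it wins. These guesses and the tie-handling rule determine the elections it enters. For each election, store the last two entrants and whether the last was guessed to win. When the next entrant arrives, or the scan ends, the last entrant's score is known. Check that it is at most the top score, with equality exactly if the entrant was guessed to win. Counters check the numbers of winners and the deletion limit. Accept if the chair's goal holds.

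For partition of voters, scan the final election once for each pair from Lemma 4.1. ∎

**Theorem 4.3.** *The seven Condorcet and approval problems of Table 1 are in P on the line.*

**Proof.** A 0-1 matrix with consecutive ones in every row, or in every column, is totally unimodular. So one can find in polynomial time a 0-1 vector meeting given integer lower and upper bounds on its products with the rows. (See [Pet18] for this technique in single-peaked elections.) Our vector indicates the participating voters, or the voters in $V_1$.

*Condorcet.* Sort the voters by position and guess how many are selected. Those preferring $a$ to $b$ form a prefix or a suffix. Hence "$a$ beats $b$" and "$a$ ties $b$," among either the selected or the unselected voters, are constraints of the required kind. This handles adding and deleting voters.

For partition, we may require that $p$ win $(C,V_1)$. Then $(C,V_2)$ must be won by $p$, or by a candidate whom $p$ beats in $V$, or by nobody. On the line a candidate is the Condorcet winner exactly if it beats its neighbors, so there is no winner exactly if two adjacent candidates tie. Try every permitted winner and every adjacent pair.

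*Approval.* Adding and deleting voters are in P by [FHHR11, Theorem 3.1]. For partition, call $a\ne p$ a *rival* if it has at least as many approvals in $V$ as $p$. Control succeeds exactly if $p$ is promoted, say from $V_1$, and no rival is promoted. Guess both top scores.

- In model TP, require that $p$ attain the first, that a guessed nonrival attain the second, that nobody exceed them, and that rivals stay below both.
- In model TE, require that only $p$ reach the first. Require also that nobody exceed the second, and that it be attained either by a guessed nonrival alone or by two guessed candidates.

These are all bounds on approval scores in $V_1$, and each voter approves consecutive candidates. ∎

#### 4.1.2 The Plane

**Lemma 4.4.** *Given a planar plurality election $(A,V)$, distinct candidates $c,q$, and a set $M$ with $\{c,q\}\subseteq M\subseteq A$, one can compute in polynomial time all triples*
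$$\bigl(|K|,\ \mathit{score}_K(c),\ \mathit{score}_K(q)\bigr),\qquad M\subseteq K\subseteq A,$$
*together with a set $K$ realizing each.*

**Proof.** Inversion relates Voronoi diagrams to convex hulls [Bro79]. We use a map for which the hulls belonging to $c$ and $q$ have the same angular order. Identify the plane with $\mathbb C$. Call each $a\in A-\{c,q\}$ an *item*, and give it two points
$$a^c=\frac{a-q}{a-c},\qquad a^q=\overline{\left(\frac{a-c}{a-q}\right)}=\frac{a^c}{|a^c|^2}.$$
They lie on the same ray from $0$.

Let $V_c$ consist of the voters preferring $c$ to $q$. For $v\in V_c$, the map $z\mapsto(z-q)/(z-c)$ takes the open disk with center $v$ and radius $|v-c|$ to an open half-plane $H_v$. (If $v=c$, let $H_v=\emptyset$.) The closure of $H_v$ misses $0$, since $q$ is outside the closed disk. Voter $v$ votes for $c$ in $K$ exactly if no item $a\in K$ has $a^c\in H_v$. The other voters give half-planes with the corresponding property for $q$ and the points $a^q$.

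Add three compulsory dummy items, each with $a^c=a^q$. Choose them to surround $0$ and to be so near it that they lie in none of the half-planes. They change no score and are not counted in $|K|$.

Let $P$ be the convex hull of the points $a^c$ of the chosen items. If $H_v$ contains one of these points, it contains a vertex of $P$. It cannot contain all vertices, since it misses $0$. So exactly one counterclockwise edge of $P$ enters it. Consequently
$$\mathit{score}_K(c)=|V_c|-\sum_{(a,b)\text{ an edge of }P}\bigl|\{v\in V_c: a^c\notin H_v,\ b^c\in H_v\}\bigr|.\tag{1}$$
The same formula holds for $q$ and its hull.

Sort the items by argument, breaking ties arbitrarily, and read this order cyclically. A *$c$-frame* is a subsequence of the chosen items such that:

1. the counterclockwise angle at $0$ between consecutive frame points is strictly between $0$ and $\pi$;
2. every three consecutive frame points make a left turn;
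3. every chosen item between consecutive frame items $a,b$ has its point in the closed triangle $0a^cb^c$.

By the first two conditions, a frame winds once around $0$ and bounds a convex polygon. By the third, this polygon is $P$. Conversely, the vertices of $P$ form a frame. Define $q$-frames likewise, using the same sorted list.

One scan now guesses $K$ and both frames. For each frame it first guesses the last two items and the first item, and it checks these guesses at the end. During the pass it keeps the two most recent frame items and a guess for the next one. This suffices to check conditions 1–3, to check that frame items and members of $M$ are chosen, and to accumulate $|K|$ and both sums (1). ∎

**Theorem 4.5.** *In the plane, destructive control of plurality is in P for adding candidates, deleting candidates, partition and run-off partition of candidates in model TE, and partition of voters in model TP.*

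**Proof.** Candidate $c\in K$ fails to win $K$ uniquely exactly if some $q\in K-\{c\}$ has $\mathit{score}_K(q)\ge \mathit{score}_K(c)$. By trying every $q$ in Lemma 4.4, we can search for such a $K$ between any given sets $M\ni c$ and $A$, subject to any lower bound on $|K|$. This solves adding and deleting candidates.

In model TE, either kind of candidate partition succeeds exactly if such a $K$ exists (see also [HHM20]). Indeed, taking $C_1=K$ eliminates $c$, and in any successful partition $c$ fails to win uniquely some election that it enters.

For partition of voters, go through the pairs of Lemma 4.1. If $c\notin M$, control succeeds with finalists $M$. Otherwise run the search for $(M,A)$. ∎

### 4.2 Proving Resistance

Our constructions use only strict comparisons of distances. To remove any remaining ties, move the candidates one at a time along segments short enough to preserve all strict comparisons. Each pair consisting of a voter and another candidate excludes at most two positions, so this takes polynomial time. Groups stay together.

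Each "sufficiently small" or "sufficiently large" parameter has to satisfy polynomially many strict inequalities of bounded degree, and such choices are nested to bounded depth. Rationals of polynomial length therefore suffice.

Throughout, $\varphi$ is a 3-CNF formula with $m\ge1$ clauses, each on three distinct variables.

#### 4.2.1 Plurality Voting, Destructive Case, Three Dimensions

**Theorem 4.6.** *The five problems of Theorem 4.5 are NP-hard in dimension 3.*

**Proof.** We use the following result [HHR07, Construction 4.28 and Claims 4.31, 4.33, 4.35, 4.37, 4.41]. Let $S_1,\dots,S_n\subseteq B$, with $n,k\ge1$ and $n(k+1)+1\le|B|-k$. Take the candidates $B\cup\{c,q\}$ and these voters, with the rankings completed arbitrarily:

- $2(|B|-k)+2n(k+1)+4$ voters $c>q>\cdots$;
- $2n(k+1)+5$ voters $q>c>\cdots$;
- $2(k+1)$ voters $S_i>c>\cdots$ for each $i$;
- two voters $b>q>\cdots$ for each $b\in B$.

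Then each of the five kinds of control succeeds exactly if at most $k$ elements hit all the $S_i$. Here the pool for adding is $B$ and the deletion limit is $|B|-k$.

Dominating Set is NP-complete for induced subgraphs of the integer grid [CCJ90]. So we may take $B\subseteq\mathbb Z^2$, with each $S_i$ consisting of the points of $B$ within distance $1$ of a point $\beta_i\in B$. Add distant points belonging to no $S_i$ to meet the size condition, and translate so that $|b|\ge10$ for all $b\in B$.

Put $B$ at height $0$, $c$ at $(0,0,2)$, and $q$ at $(0,0,-2)$. Voters at $(0,0,\pm1)$ have the first two rankings. Let $h(\beta,r)=(|\beta|^2+4-r^2)/4$. A voter at $(\beta,h(\beta,r))$ prefers $b$ to $c$ exactly if $|b-\beta|<r$, and prefers $c$ to $q$ when $h(\beta,r)>0$. Thus $(\beta_i,h(\beta_i,6/5))$ gives the third kind of ranking. By symmetry, $(b,-h(b,1/2))$ gives the fourth. ∎

#### 4.2.2 Plurality Voting, Constructive Case, the Plane

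One election underlies all nine planar hardness results for plurality. Its vertical wires carry alternating copies of the variables and their negations, and its horizontal wires evaluate the clauses.

**Construction 4.7.** Let $\varphi$ have variables $x_1,\dots,x_n$, and put
$$L=2m+2,\quad \lambda=n(L+1),\quad \tau=n(L-1),\quad w=4\tau+1,\quad T=10\lambda w+1.$$
A *unit* is $w$ voters.

*Cells.* There is a cell $(l,j)$ for each column $1\le l\le\lambda$ and row $0\le j\le m$. The columns form $n$ consecutive blocks of length $L+1$, one per variable. Each cell is *crossing*, *terminal*, or *plain*.

In row 0, the first $L$ cells of each block are crossing. In row $j\ge1$, the first $k_{ij}$ cells of block $i$ are crossing, where $k_{ij}=L-2j$ if clause $j$ contains the positive literal $x_i$, and $k_{ij}=L-2j-1$ otherwise. If variable $x_i$ does not occur in clause $j$, the next cell is terminal. All other cells are plain. Thus each block ends with a plain cell, and each crossing or terminal cell outside row 0 is directly above a crossing cell.

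Terminal and plain cells are *heavy*. In row $j\ge1$, so is the last crossing cell in the block of the lowest-numbered variable of clause $j$. All other cells are *light*.

*Candidates.* Positions in cell $(l,j)$ are relative to $(60l,70j)$.

- Every cell has *gates* $y=(-30,0)$ and $z=(0,0)$.
- Crossing and terminal cells have a gate $u=(0,-10)$. In row 0 these gates are called *seeds*.
- Crossing cells have a gate $v=(0,10)$.
- Every cell has *sinks* $s=(-28,12)$, $t=(26,12)$, and $r=(28,35)$.

A superscript $+$ refers to the cell on the right, and $\uparrow$ to the cell above. The cells of row 0 and of column $\lambda$ are *alarm cells*, and their sinks $s$ are *alarms*. Finally, $p$ is at $(0,-\Lambda)$, where $\Lambda=150\rho$ and $\rho=1000(\lambda+m)$.

*Voters.* Each alarm has a pile of $10\lambda$ units, and each other sink has a pile of one unit. The cells also contain the following groups. Numbers in parentheses are squared distances, and candidates that do not exist are skipped.

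| Group | Cells | Position | Units | Ranking begins | Other squared distances |
|---|---|---|---|---|---|
| $H$ | crossing | $(-2,-10)$ | $4\lambda$ | $u(4),z(104),v(404),y(884),y^+(1124),s(1160)$ | $\ge1268$ |
| $F$ | terminal | $(-16,-10)$ | $4\lambda$ | $u(256),y(296),z(356),s(628)$ | $\ge656$ |
| $W$ | crossing | $(0,34)$ | $7\lambda$ | $v(576),u^\uparrow(676),r(785)$ | $\ge1025$ |
| $Y$ | all | $(-16,0)$ | $3\lambda-l$ | $y(196),z(256),s(288)$ | $\ge356$ |
| $Z$ | all | $(14,0)$ | $7\lambda+l+1$ if light, one more if heavy | $z(196),y^+(256),t(288)$ | $\ge296$ |

A pile of $T-2\tau$ *supporters* is placed at $p$.

Regard the seeds of each block as a path. These paths have $\tau$ edges in all. A seed at $(x,-10)$ of degree $\delta\in\{1,2\}$ has $2\delta$ *seed voters* at $(x,-h)$, where
$$h=\frac{x^2+\Lambda^2-101}{2\Lambda-20}\in(\Lambda/2,\Lambda).$$
Their squared distance is $(h-10)^2$ to that seed, one more than this to $p$, and larger still to every other candidate. So their ranking begins with their seed and then $p$. This completes the election $(C,V)$.

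Every candidate is the first choice of a group of at least $w$ voters, which we call its *own* group. Call a set $D$ of gates *closed* if it obeys the following rules in every cell, whenever the gates named exist.

- **R1.** If $v\in D$, then $u^\uparrow\in D$.
- **R2.** In a crossing cell, if $u\in D$, then $z,v\in D$.
- **R3.** If $y\in D$, then $z\in D$.
- **R4.** In a heavy cell, if $z\in D$, then $y^+\in D$.
- **R5.** In a light cell, if $u,y\in D$ or $z,u^+\in D$, then $y^+\in D$.

Given a truth assignment $\alpha$, take the seeds in odd positions of the blocks of true variables, and the seeds in even positions of the blocks of false variables. Let $D_\alpha$ be the least closed set containing them.

**Claim 4.8.** *$D_\alpha$ contains the gate $y$ of some alarm cell if and only if $\alpha$ falsifies $\varphi$.*

**Proof.** Identify each gate with the truth value of its membership in $D_\alpha$. By R1 and R2, each $u$ has the value of the seed in its column. So adjacent gates $u$ have opposite values. In column 1 we have $y=0$. The rules give:

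- $y^+=z=y$ in a plain or terminal cell;
- $y^+=y\vee u$ in a heavy crossing cell;
- $y^+=y\wedge u$ in a light cell followed by a plain cell;
- $y^+=(y\wedge u)\vee((y\vee u)\wedge\neg u)=y$ in every other light cell.

Hence $y=0$ throughout row 0. In row $j\ge1$, the block of a variable outside clause $j$ leaves $y$ unchanged. For a variable in the clause, the parity of $k_{ij}$ makes $u=1$ in the last crossing cell exactly if its literal is false. The first of these three values is ORed into $y$, and the other two are ANDed into it. So $y=1$ in column $\lambda$ exactly if the clause is false. ∎

**Claim 4.9.** *If $\alpha$ satisfies $\varphi$, then in $(C-D_\alpha,V)$ candidate $p$ has $T$ votes and all others have at most $T-1$.*

**Proof.** No sink is removed, so every voter votes within the listed beginning of its ranking. The removed seeds have total degree $\tau$, so $p$ has $T$ votes. We show that everyone else has at most $10\lambda$ units.

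By R1–R3, a remaining gate $u$, $z$, or $v$ receives only its own group, plus at most four seed voters if it is a seed.

A remaining gate $y$ can receive its group $Y$, the group $H$ or $F$ of its cell, and the groups $Z$ and $H$ of the cell on its left. If there is no left cell, or the left $z$ remains, then $y$ has at most $7\lambda$ units. Otherwise R4 shows that the left cell is light, and R5 shows that no group $H$ or $F$ reaches $y$. Then $y$ has exactly $10\lambda$ units.

A sink that is not an alarm has at most $8\lambda+3$ units. Groups reach $s$ only after passing the $y$ of their cell, so by Claim 4.8 an alarm receives only its pile. ∎

An *enlargement* of Construction 4.7 may add candidates, add groups of at least $w$ voters, and relocate the group of supporters. It must preserve all the listed beginnings of rankings, including the first choices of the piles and supporters.

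**Claim 4.10.** *Let $K$ be a set of candidates in an enlargement such that, in the election on $K$, each added candidate in $K$ receives an added group. If $p$ wins $K$ with at most $T+2\tau$ votes, then $\varphi$ is satisfiable.*

**Proof.** Nobody in $K$ has $10\lambda+1$ units, since that is $T+4\tau$ votes. Every alarm is in $K$, because otherwise some candidate would receive the alarm's pile on top of at least one further unit.

Let $D$ be the set of gates outside $K$. It is closed, because a gate that remained in violation of a rule would receive at least $10\lambda+1$ units:

- For R1, $u^\uparrow$ would receive $W$ and its own group.
- For R2, $z$ would receive $H$ and $Z$. Once $z\in D$, gate $v$ would receive $H$ and $W$.
- For R3, $z$ would receive $Y$ and $Z$.
- For R4, $y^+$ would receive $Z$ and $Y^+$.
- For R5, $y^+$ would receive $Z$ and $Y^+$, which make $10\lambda$ units. By R2 it would also receive $H$ in the first case, and $H^+$ or $F^+$ in the second.

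The gate $y$ of an alarm cell is not in $D$, since otherwise $z\in D$ and $Y$ would reach the alarm. By R2 and R5 in row 0, it follows that $D$ contains no two adjacent seeds.

Candidate $p$ receives only its supporters and the voters of seeds in $D$, since any further group would give it at least $T-2\tau+w>T+2\tau$ votes. To match an alarm it needs $T-1$ votes. So twice the total degree of the seeds in $D$ is at least $2\tau-1$. These seeds therefore cover all $\tau$ path edges, each exactly once. Hence they alternate in each block, and $D_\alpha\subseteq D$ for some $\alpha$. By Claim 4.8, $\alpha$ satisfies $\varphi$. ∎

**Theorem 4.11.** *In the plane, constructive control of plurality is NP-hard for adding candidates, deleting candidates, and partition of voters in model TP.*

**Proof.** Use Construction 4.7. All voters other than supporters and seed voters rank $p$ last. So $p$ has at most $T+2\tau$ votes in any $K\ne\{p\}$. By Claim 4.10, if $p$ wins such a $K$, then $\varphi$ is satisfiable.

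For adding candidates, let $p$ and one alarm be qualified, and put all others in the pool. For deleting candidates, use the limit $|C|-2$. Both choices exclude $K=\{p\}$, and Claim 4.9 gives the converse.

For partition of voters, suppose that $\alpha$ satisfies $\varphi$. Let $V_1$ contain one voter from the own group of each member of $C-D_\alpha$. Exactly those candidates win $(C,V_1)$. No gate wins $(C,V_2)$, since the alarms have more votes there. So the finalists are $C-D_\alpha$, and $p$ is the unique winner.

Conversely, suppose control succeeds. Either $p$ wins a final other than $\{p\}$, or it wins both subelections uniquely and hence wins $C$. In both cases $\varphi$ is satisfiable. ∎

**Theorem 4.12.** *In the plane, constructive control of plurality by partition and by run-off partition of candidates is NP-hard in both models.*

**Proof.** Let $M=|V|+2$. Enlarge Construction 4.7 by the following candidates, each with a pile of one unit:

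- a set $G_0$ of $4M$ candidates evenly spaced on $[0,1]\times\{\rho/2\}$;
- a set $G_1$ of $3M$ candidates evenly spaced on $[0,1]\times\{100\rho\}$;
- a candidate $f$ at $(0,190\rho)$.

Call the new candidate set $C'$. The voters outside the piles of $G_0\cup G_1$ make up fewer than $M$ units. We need two facts.

(i) *If $p$ wins a set $K\not\subseteq\{p,f\}$, then $\varphi$ is satisfiable.* All voters other than supporters and seed voters prefer every member of $C'-\{p,f\}$ to $p$, so Claim 4.10 applies.

(ii) *Each of $C'-\{p\}$ and $C'-\{p,f\}$ has a unique winner, which is not $f$.* The supporters go to one candidate other than $f$. That candidate has more than $T$ votes, and all others have fewer than $T$.

Suppose control succeeds. If $p$ enters a subelection not contained in $\{p,f\}$, or if the final is not contained in $\{p,f\}$, then (i) applies. Otherwise one of the subelections is on $C'-\{p\}$ or $C'-\{p,f\}$. By (ii) it promotes a candidate outside $\{p,f\}$, a contradiction.

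Now let $\alpha$ satisfy $\varphi$. For partition, take $C_1=D_\alpha\cup\{g\}$ with $g\in G_0$. Then $g$ has a majority in $C_1$, the final is on $C'-D_\alpha$, and $p$ wins it uniquely.

For run-off partition, let $C_2$ consist of $D_\alpha$, $f$, and the two endpoints of $G_0$. In $C_1=C'-C_2$ each added candidate has at most two units, so $p$ wins uniquely. In $C_2$, candidate $f$ receives the $3M$ units of $G_1$. The $4M$ units of $G_0$ split evenly between the endpoints, so everyone else has fewer than $3M$ units. The final is thus on $\{p,f\}$. The voters of $G_0$ are a majority and prefer $p$. ∎

#### 4.2.3 Plurality Voting, Destructive Partition of Candidates, Model TP

We now arrange that $c$ wins every election it enters. The chair's only hope is then to assemble a final in which $c$ is tied.

**Construction 4.13.** Call the voters of Construction 4.7, other than the supporters, the *base voters*, and let $N$ be their number. Put
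$$k=2N+11,\qquad \sigma=kT-2\tau,\qquad \gamma=\sigma+T+w.$$
Add three *central* candidates $a,c,e$. There are also three disjoint sets $X,B,G$ of *outer* candidates, all new except for $p\in X$, with $|X|=k$. Each outer candidate has one associated group.

| Group for | Ranking begins | Size |
|---|---|---|
| $x\in X$ | $x>e>c>a$ | $T$; for $p$, the group is its $T-2\tau$ supporters |
| $b\in B$ | $b>a>c>e$ | in $[w,2w)$, with total $\sigma$ |
| $g\in G$ | $c>g>e>a$ or $c>g>a>e$ | in $[w,2w)$, with totals $\lfloor\gamma/2\rfloor$ and $\lceil\gamma/2\rceil$ for the two forms |
| $a$ | $a>e>c$ | $T$ |
| $e$ | $e>a>c$ | $w$ |

Every integer that is at least $w$ is a sum of integers in $[w,2w)$, so suitable $B$ and $G$ exist. The base voters are to rank $C$ first, in their original order, then the new outer candidates, and then $c$ ahead of $a$ and $e$.

To realize these rankings in the plane, put $e,c,a$ at $\varepsilon e_0,\varepsilon c_0,\varepsilon a_0$, where
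$$e_0=(-1,0),\qquad c_0=(1,0),\qquad a_0=(3,-1/10).$$
For a direction $\zeta=(\xi,\eta)$ with $\eta>0$, order these three vectors by decreasing inner product with $\zeta$. For $\xi/\eta$ in $(-\infty,0)$, $(0,\frac1{40})$, $(\frac1{40},\frac1{20})$, and $(\frac1{20},\infty)$, the orders are $eca$, $cea$, $cae$, and $ace$, respectively. Put the new outer candidates at distinct rational points of the unit circle with $0<|\xi|\le1/10$, each in the sector that its group requires.

Next, shrink Construction 4.7 by a sufficiently small factor $\mu$. Translate it so that $p$ is at a rational point of the upper unit circle with $-\mu<\xi<0$. All other members of $C$ then lie outside the circle. The base voters lie near $(0,1)$ and have positive first coordinate, so for small $\varepsilon$ they rank as required.

Put the group of an outer candidate $\zeta$ at $(\frac12+\varepsilon\theta)\zeta$. Up to $O(\varepsilon^2)$, its squared distance is $\frac14-\varepsilon\theta$ to $\zeta$, and $\frac14+\varepsilon\theta-\varepsilon\langle\zeta,o\rangle$ to a central candidate $\varepsilon o$. Choosing $2\theta$ among the gaps determined by the three inner products therefore inserts $\zeta$ at any desired place in the central order. Every other noncentral candidate is at distance more than $\frac12$ from $\zeta/2$. So for sufficiently small $\varepsilon$, all those candidates come later.

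Finally, $a_0,c_0,e_0$ are not collinear, so all six orders occur as $\zeta$ goes around the circle. Put the last two groups at $\zeta/4$ for suitable directions $\zeta$. The result is an enlargement.

Let $P=X\cup\{a\}$ and $Q=B\cup\{e\}$. We call these sets *teams*, with *leaders* $a$ and $e$. In any election containing a central candidate, a noncentral candidate receives only base voters and its associated group, if it has one. It thus has at most $N+T<\gamma$ votes.

**Claim 4.14.** *Candidate $c$ wins every set $K$ containing it. If $K\cap(P\cup Q)$ equals a team, the only other winner is that team's leader. Otherwise $c$ is the unique winner.*

**Proof.** The groups of $G$ give $c$ at least $\gamma$ votes. Candidate $a$ has at most $T+w+\sigma=\gamma$ votes, with equality exactly if $K\cap Q=\emptyset$. In that case the groups of absent members of $X$ go to $c$, so $c$ has exactly $\gamma$ votes if and only if $X\subseteq K$. The argument for $e$ is symmetric. ∎

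**Theorem 4.15.** *In the plane, destructive control of plurality by partition and by run-off partition of candidates is NP-hard in model TP.*

**Proof.** Suppose $\alpha$ satisfies $\varphi$. Let $C_2=D_\alpha\cup\{c\}$, and let $C_1$ contain all other candidates. By Claim 4.9 and the table, the members of $P$ have $T$ votes each in $C_1$, and all others have fewer. So exactly $P$ is promoted from $C_1$. Under either kind of partition, Claim 4.14 shows that $a$ ties $c$ in the final.

Conversely, suppose control succeeds. By Claim 4.14, the final contains all of one team $R$ and none of the other team $R'$. Let $R^\circ$ be $R$ without its leader. We first find a subelection $K$ with this property:

$(*)$ $K$ contains a leader but not $c$, every member of $K\cap R$ wins $K$, and $|K\cap R^\circ|\ge N+2$.

For run-off partition, let $K$ be the part without $c$. The part with $c$ promotes no outer candidate, so $R^\circ\subseteq K$. By Claim 4.14 that part then cannot promote the leader of $R$ either. So $R\subseteq K$, and $(*)$ holds because $|R^\circ|\ge\sigma/T$.

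For partition, let $K=C_1$. Then $R'\subseteq K$, no member of $R'$ wins $K$, and every member of $K\cap R$ does. If $K\cap R$ were empty, the leader of $R'$ would win $K$. This follows from Claim 4.14 if $c\in K$, and from that leader's $\gamma$ or more votes if $c\notin K$. So some member of $R$ wins $K$, and Claim 4.14 gives $c\notin K$.

Since $R'\subseteq K$, a member of $R$ has at most
$$\max\bigl(N+T,\ T+\lceil\gamma/2\rceil\bigr)\le\sigma/2+3T$$
votes. This bounds the top score. The groups of $R^\circ-K$ all vote for the leader of $R'$, so the groups of $R^\circ\cap K$ contain at least $\sigma/2-3T\ge(N+2)T$ voters. Each group has at most $T$ voters, which proves $(*)$.

By $(*)$, some member of $K\cap R^\circ$ other than $p$ receives no base voter. The top score in $K$ is the size of its group. If $R=Q$, this is less than $2w<T$. That is impossible, since the $T$ voters in the group of $a$ vote alike. So $R=P$ and the top score is $T$.

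Moreover $p\in K$. We showed this above for run-off partition. For partition, if $p\notin K$, then $e$ would have at least $w+T-2\tau>T$ votes. So $p$ wins $K$ with $T$ votes. Since $c\notin K$, every added candidate in $K$ receives its associated group. Claim 4.10 now shows that $\varphi$ is satisfiable. ∎

#### 4.2.4 Condorcet and Approval Voting

Notation in this subsection is independent of the preceding constructions. Given half-planes $H_i$, call a multiset $X$ of points *good* if its *margins* $\mu_i(X)=|X|-2|X\cap H_i|$ are all positive.

**Lemma 4.16.** *From $\varphi$ one can compute in polynomial time a multiset $U=U_0\cup U_1$ of $n$ points, with $|U_1|=2N$, and distinct nonvertical lines $\ell_i$ missing $U$, with open upper half-planes $H_i$. The number $s=n-N$ is odd and at least 3, and the following are equivalent:*

1. *$\varphi$ is satisfiable.*
2. *Some good $X\subseteq U$ contains $U_0$ and has size $s$.*
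3. *Some good $X\subseteq U$ has size at least $s$.*
4. *Some good $X\subseteq U$ contains $U_0$.*

**Proof.** Repeat a clause if necessary so that $N=3m$ is odd. Represent the literals of clause $j$ by the *sites* $(10j+h,\,10j-h+\theta_j)$, for $h=0,1,2$. Choose the $\theta_j\in[0,1]$ successively so that three sites are collinear only if they belong to one clause. Each other triple excludes at most one value, so a grid of polynomially many values suffices.

Each site contributes two points to $U_1$, one slightly to its left and one slightly to its right. We take three kinds of lines, each with a bound $b_i$. A line that misses a site leaves both of its points on the same side.

- For each clause, take the line through its sites. It has slope $-1$, so their right points lie above it. Its bound is 2 plus the number of sites strictly above it.
- For each two sites with complementary literals, take the line through them. It has positive slope, so their left points lie above it. Its bound is 1 plus the number of sites strictly above it.
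- For each $0\le g\le N$, take two steep lines. One has positive slope and bound $g$, and has above it exactly the points of the $g$ leftmost sites. The other has negative slope and bound $N-g$, and has above it exactly the other points.

Choose the two steep lines that have all of $U_1$ above them to have the largest and the smallest slope. Call them *extreme*. Perturb the lines so that all slopes are distinct, without changing the side of any point.

The set $U_0$ adjusts margins by pairs that cancel elsewhere, in the manner of McGarvey [McG53]; see [EST22] for a planar use of that idea. Take two points with first coordinates $\pm\Omega$ on the line one unit above $\ell_i$, or one unit below it. For sufficiently large $\Omega$, exactly one of them lies in each other half-plane. So the pair changes $\mu_i$ by $-2$ or $+2$, respectively, and changes no other margin. Using pairs of only one sign for each $i$, build $U_0$ with
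$$\mu_i(U_0)=1+2b_i-N,$$
which is even. Then $s=|U_0|+N$ is odd.

No point of $U_0$ lies above both extreme lines. The pairs for an extreme line lie below it, since $1+2N-N>0$. Each point of any other pair lies below one extreme line, by the choice of slopes.

For $X_1\subseteq U_1$, the set $U_0\cup X_1$ is good exactly if
$$2|X_1\cap H_i|\le2b_i+|X_1|-N\quad\text{for all }i.\tag{2}$$

*1 implies 2.* Select one true literal in each clause. Let $X_1$ contain the left points of the selected sites and the right points of all other sites. Then (2) holds.

*2 implies 3* trivially.

*3 implies 4.* Both extreme lines have $\mu_i(U)=1-N$. At most $N$ points are removed, so each removed point must lie above both lines. Hence none is in $U_0$.

*4 implies 1.* For each $g$, the inequalities (2) of the two steep lines add up to an identity, so both are equalities. Taking $g=0$ gives $|X_1|=N$. The other values of $g$ then show that $X_1$ has exactly one point of each site. By the remaining inequalities, the sites whose left point is in $X_1$ meet every clause and include no complementary pair. ∎

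**Theorem 4.17.** *In the plane, constructive control of Condorcet voting is NP-hard for adding, deleting, and partition of voters.*

**Proof.** Put $p$ below all the lines, and let the other candidates be its mirror images $g_i$ in the lines $\ell_i$. A voter prefers $g_i$ to $p$ exactly if it lies in $H_i$. So $p$ wins with voters $X\subseteq U$ exactly if $X$ is good. For adding voters, register $U_0$ and use the pool $U_1$. For deleting voters, start with $U$. In both cases use the limit $N$ and apply Lemma 4.16.

For partition, start with $U$ and take $\Gamma$ sufficiently large. Add a candidate $q=(0,\Gamma)$ with a pile of $n$ voters, and a candidate $q'=(0,3\Gamma)$ with a pile of $n+N$ voters. Writing $C$ for the old candidates, the voters of $U$, of $q$, and of $q'$ rank
$$C>q>q',\qquad q>C>q',\qquad q'>q>C,$$
respectively. The new voters lie in every $H_i$.

If $\varphi$ is satisfiable, let $V_1\subseteq U$ be good and of size $s$. Then $p$ wins $V_1$. In $V_2$, candidate $q$ ties $q'$ and beats all others. So $V_2$ has no winner, and $p$ is the only finalist.

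Suppose $\varphi$ is unsatisfiable and $p$ wins a subelection, say $V_1$. Replace the new voters in $V_1$ by unused points of $U$ for as long as possible, and discard any that are left. No margin decreases, so we get a good set of size $\min(n,|V_1|)$. Hence $|V_1|<s$.

In $V_2$, therefore, at least $2n-|V_1|>n+N$ voters prefer $q$ to $q'$, and more than $n$ voters prefer $q$ to all of $C$. So $q$ wins $V_2$. It then beats $p$ in the final. ∎

**Theorem 4.18.** *In the plane, constructive control of approval voting is NP-hard for adding voters, deleting voters, and partition of voters in both models.*

**Proof.** Let $b=(s-1)/2$, and call $X\subseteq U$ *sparse* if $|X\cap H_i|\le b$ for all $i$. Subsets of sparse sets are sparse, and a set of size $s$ is sparse exactly if it is good. So $\varphi$ is satisfiable exactly if some sparse set has size at least $s$. Discard the lines with $|U\cap H_i|\le b$, which impose no constraint.

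We use point-line duality. If $\ell_i$ has slope $\alpha_i$ and intercept $\beta_i$, create a candidate $g_i=(\alpha_i,\beta_i)$. A point $(\xi,\eta)\in U$ becomes a *$U$-voter* who approves the half-plane $\{(\alpha,\beta):\beta<\eta-\xi\alpha\}$. This voter approves $g_i$ exactly if $(\xi,\eta)\in H_i$. On a finite candidate set, any half-plane can be replaced by a sufficiently large disk.

Rescale the two axes so that all $g_i$ are within $1/10$ of the origin and all the boundary lines satisfy $|\beta|<1/10$ for $|\alpha|\le20$. Further candidates will be chosen from
$$y=(10,-1),\quad z_1=(9,1),\quad z_2=(11,1),\quad p=(10,2),\quad x=(20,1).$$
Of these, the $U$-voters approve only $y$. The following ballots are also available:

- any single candidate, by a small disk;
- $\{p,z_1,z_2\}$ together with all $g_i$, by the half-plane $\beta>\alpha/10-1/2$;
- $\{p,z_1,z_2\}$, by the disk of radius 2 around $p$;
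- $\{y,z_1\}$ and $\{y,z_2\}$, by the disks of radius $3/2$ around $(9,0)$ and $(11,0)$.

Each instance below has the $g_i$ and just those further candidates that it mentions. The use of auxiliary candidates in the partition cases adapts the corresponding reductions of [HHR07].

*Adding voters.* Here $y$ is the distinguished candidate. Register $s-1$ ballots $\{x\}$ and, for each $i$, $b$ ballots $\{g_i\}$. The pool consists of the $U$-voters, and the limit is $s$. Adding $X$ makes $y$ the unique winner exactly if $|X|=s$ and $X$ is sparse.

*Deleting voters.* Use the $U$-voters, $b+1$ ballots $\{p\}$, and the limit $N$. Deleting a ballot $\{p\}$ never helps. With those ballots kept, $p$ wins uniquely exactly if the remaining $U$-voters are sparse.

*Partition, model TP.* Use the $U$-voters, $n-b-1$ ballots approving $p$ and all $g_i$, $b+1$ ballots $\{p\}$, and $N+1$ ballots $\{x\}$. In total, $p$ and $y$ have $n$ approvals, each $g_i$ has at least $n$, and $x$ has fewer.

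Given a sparse $X$ of size $s$, let $V_1$ consist of $X$ and all voters approving $p$. Then $p$ wins $V_1$ uniquely, $x$ wins $V_2$ uniquely, and $p$ beats $x$.

Conversely, if control succeeds, only $p$ and $x$ can be finalists. Say $p$ wins $V_1$, and let $X$ be the $U$-voters in $V_1$. Since $p$ is strictly ahead of each $g_i$ there, $X$ is sparse. Since $p$ is strictly ahead of $y$ in $V_1$, it is behind $y$ in $V_2$. So $x$ wins $V_2$ uniquely. This gives $n-|X|\le N$, that is, $|X|\ge s$.

*Partition, model TE.* Use the $U$-voters and the following ballots:

- $n-b-1$ approving $p,z_1,z_2$ and all $g_i$;
- $b$ of the form $\{p,z_1,z_2\}$, and one of the form $\{p\}$;
- $2n$ each of the forms $\{y,z_1\}$ and $\{y,z_2\}$;
- $5n-s$ of the form $\{x\}$.

In total, $y$ has $5n$ approvals, and everyone other than $x$ and $y$ has fewer than $3n$.

Given a sparse $X$ of size $s$, define $V_1$ as before. Then $p$ wins $V_1$ uniquely, while $x$ and $y$ tie for first place in $V_2$. So $p$ is the only finalist.

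Conversely, suppose control succeeds, with $p$ winning $V_1$ uniquely. The set $X$ of $U$-voters in $V_1$ is again sparse. No ballot $\{y,z_j\}$ is in $V_1$, since $z_j$ would then tie or beat $p$. So $y$ has $5n-|X|$ approvals in $V_2$. If $|X|<s$, then $y$ wins $V_2$ uniquely and beats $p$ in the final. Hence $|X|\ge s$. ∎

## 5 Conclusions

We determined the complexity of every control problem of [HHR07] in every Euclidean dimension. One issue removes all 21 resistances, two issues restore sixteen, and three restore the rest. The plane is where constructive and destructive control of plurality differ, and where the tie-handling rule changes the complexity of destructive partition of candidates.

Our hardness results are worst-case results, and some of them place candidates far from most voters. Two questions remain open. First, the planar algorithm uses coordinates, and recognizing planar profiles is hard [Pet17]; we do not know whether the rankings alone suffice. Second, we do not know whether all four approval resistances hold in the plane with a common radius, as the one for deleting voters does [GS].
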